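\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[lemma]{Definition}
\newtheorem{assumption}[lemma]{Assumption}
\newtheorem{fact}[lemma]{Fact}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{On the price of group-wise clipping in differentially private optimization, and how to avoid it}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Clipping per-sample gradients in $M$ groups saves memory in differentially private (DP) training, but the convergence guarantee of Bu, Liu, Wang, Zha and Karypis (2023) deteriorates polynomially in $M$. We first improve the leading term of their bound by a factor $\sqrt M$, for the same algorithm and under a weaker noise assumption. Our bound is non-asymptotic, and we prove a matching lower bound in the regime where the privacy noise dominates. We then remove $M$ altogether. We introduce prefix clipping, which scales each group using the norms of the groups already back-propagated. It has the same privacy guarantee as group-wise clipping and carries one extra number per sample. Under symmetric gradient noise, it attains the best worst-case rate of all-layer clipping for every grouping, however the noise is spread over the groups. In contrast, clipping the groups separately loses a power of $M$ for every choice of fixed thresholds, clipping functions and constant learning rate.
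\end{abstract}

\section{Introduction}
Large vision and language models are routinely fine-tuned under differential privacy (DP). The standard tool is DP-SGD \cite{abadi}, which bounds the norm of each per-sample gradient $g_{t,i}\in\R^d$ and perturbs the average:
\begin{equation}\label{eq:dpsgd}
w_{t+1}=w_t-\eta\Big(\frac1B\sum_{i=1}^B\Psi(g_{t,i})+\frac{\sigma}{B}\zeta_t\Big),
\qquad \zeta_t\sim\mathcal N(0,I_d).
\end{equation}
Here $B$ is the batch size, $\sigma$ is the noise multiplier, and the clipping map satisfies $\|\Psi\|\le1$.

All-layer clipping scales $g_{t,i}$ by a function of its full norm. That norm is known only at the end of back-propagation, so a one-pass implementation keeps the output gradients of every layer in memory. Group-wise clipping \cite{mcmahan18a,mcmahan18b,he} splits a vector as $x=[x^{(1)},\dots,x^{(M)}]$ and finishes with one group before moving to the next. With the automatic (AUTO) clipping function \cite{auto} and a stability constant $\gamma>0$, it reads
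\begin{equation}\label{eq:auto}
\Psi^{(m)}(x)=\frac{x^{(m)}}{\sqrt M\,(\|x^{(m)}\|+\gamma)}.
\end{equation}
The main theorem of Bu et al.\ \cite[Theorem 1]{source} shows that $T$ steps with \eqref{eq:auto} reach gradient norm $O(T^{-1/4})$. Its constant grows with $M$, which those authors interpret as a trade-off between accuracy and memory.

In this work, we determine how much of this growth is real, and we show that the real part comes from treating the groups in isolation. The memory saving only requires that a group's clipping factor ignore the groups that come \emph{later} in back-propagation. Using the earlier groups is free, and it is enough to recover the all-layer rate.

\subsection{Contributions}
\begin{enumerate}
\item \textbf{[A sharper convergence theorem]} Theorem~\ref{thm:upper} divides the leading term of \cite[Theorem 1]{source} by $\sqrt M$, up to a universal constant. It holds for every $T$, needs no moment of the noise, and controls the average gradient norm with logarithmic dependence on the failure probability.
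\item \textbf{[A matching lower bound]} Theorem~\ref{thm:lower} shows that this bound is tight simultaneously in $M$, $\gamma$, $T$ and the noise scale, when the privacy noise dominates.
\item \textbf{[A rate free of $M$]} Theorem~\ref{thm:prefix} shows that prefix clipping, a new group-wise style, converges at a rate that does not depend on the grouping.
\item \textbf{[A separation]} Theorem~\ref{thm:sep} shows that DP-SGD with a constant learning rate cannot reach this rate by any fixed rule that clips the groups separately.
\end{enumerate}

\subsection{Related works}
The closest work is \cite{source}, which extends the all-layer analysis of \cite{auto}. We know of no later improvement of its dependence on $M$. Table~\ref{tab:rates} compares the rates.

\begin{table}[ht]
\centering
\caption{Best-iterate gradient norm with tuned $\gamma$, in the regime of Theorems~\ref{thm:lower} and~\ref{thm:sep} and below the trivial bound. Here $\xi$ is the scale of the gradient noise, and $\kappa_*\propto T^{-1/2}$ is defined in \eqref{eq:notation}.}
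\label{tab:rates}
\begin{tabular}{l|l|l|l}
Clipping style & Noise bound & Rate & Reference\\\hline
all-layer AUTO & total & $O(\sqrt{\xi\kappa_*})$ as $T\to\infty$ & \cite{auto}\\
group-wise AUTO & per group & $O(\sqrt M\sqrt{\xi\kappa_*})$ as $T\to\infty$ & \cite{source}\\\hline
group-wise AUTO & per group & $\Theta(\sqrt{\xi\kappa_*}+\sqrt M\kappa_*)$ & Theorems~\ref{thm:upper}, \ref{thm:lower}\\
prefix & total & $O(\sqrt{\xi\kappa_*}+\kappa_*)$ & Theorem~\ref{thm:prefix}\\
any separable & total & $\Omega(M^{1/8}\sqrt{\xi\kappa_*}+M^{1/4}\kappa_*)$ & Theorem~\ref{thm:sep}
\end{tabular}
\end{table}

Chen, Wu and Hong \cite{chen} used symmetric noise to control the clipping bias of DP-SGD, and we borrow from them and from \cite{auto} the pairing of a noise vector with its negative. Per-sample normalization was also analyzed in \cite{yang}. Armacki et al.\ \cite{armacki} obtain the $\widetilde O(T^{-1/4})$ rate with logarithmic confidence and without moments for non-private nonlinear SGD, when the noise has a symmetric density that is positive near zero. These two features of Theorem~\ref{thm:upper} therefore have precedent; its new content is the sharp dependence on the parameters. Without symmetry, clipping at a fixed level only reaches a neighborhood of stationarity \cite{koloskova,khah}. Lower bounds specific to unclipped SGD appear in \cite{drori}.

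Other attempts to improve layer-wise clipping adapt the thresholds using private quantile estimates \cite{he}, or reweight the layers after computing the full norm \cite{meng}. Prefix clipping needs neither an extra private release nor the full norm. Its running sum resembles the AdaGrad normalizer \cite{duchi} and the per-sample norm budget of Feldman and Zrnic \cite{feldman}. Both of those accumulate over iterations, whereas ours accumulates over the groups of a single backward pass. The stopping argument in Lemma~\ref{lem:descent} follows a standard pattern for clipped methods \cite{gorbunov}.

\section{Preliminaries}
\subsection{Differential privacy and per-sample clipping}
\begin{definition}[\cite{dwork}]
A randomized algorithm $\mathcal A$ is $(\varepsilon,\delta)$-DP if $\P[\mathcal A(S)\in E]\le e^\varepsilon\P[\mathcal A(S')\in E]+\delta$ for all events $E$ and all datasets $S,S'$ differing in one sample.
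\end{definition}
The usual privacy accountants for \eqref{eq:dpsgd} use two properties of $\Psi$: it acts on one sample at a time, and $\|\Psi\|\le1$. All maps in this paper have both, so they receive the same $(\varepsilon,\delta)$.

Our setting for the convergence analysis follows \cite{source}.
\begin{enumerate}
\item The loss is $L$, the point $w_0$ is fixed, $g_t=\nabla L(w_t)$, and $g_{t,i}=g_t+z_{t,i}$.
\item Given the past, $z_{t,1},\dots,z_{t,B}$ are i.i.d.\ copies of a vector $z$, whose law may depend on $w_t$. The vector $\zeta_t$ is independent of them and of the past.
\item The learning rate is constant. Sums, minima and maxima over $t$ range over $0\le t<T$.
\item Group $m$ has $d_m$ parameters. Groups are numbered in the order in which back-propagation completes them.
\end{enumerate}

\subsection{Separable clipping}
\begin{definition}
A clipping map is \emph{separable} if
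\[
\Psi^{(m)}(x)=R_m\,\phi_m(\|x^{(m)}\|)\,\frac{x^{(m)}}{\|x^{(m)}\|}
\]
for fixed thresholds $R_m\ge0$ with $\sum_mR_m^2=1$ and fixed functions $\phi_m:[0,\infty)\to[0,1]$ with $\phi_m(0)=0$. We read $0/\|0\|$ as $0$.
\end{definition}
After absorbing a common scale into $\eta$, this covers the clipping functions of \cite{abadi} and \cite{auto} with any fixed thresholds. All-layer clipping is the case $M=1$.

\section{Algorithm for prefix clipping}
For $\gamma>0$, we define \emph{prefix clipping} by
\begin{equation}\label{eq:prefix}
S_m=\gamma^2+\sum_{k\le m}\|x^{(k)}\|^2\quad(0\le m\le M),
\qquad
\Psi^{(m)}(x)=\frac{\gamma\,x^{(m)}}{\sqrt{S_{m-1}S_m}}.
\end{equation}
For $M=1$ this is $x/\sqrt{\gamma^2+\|x\|^2}$, a close relative of AUTO clipping. For general $M$, the factors are chosen so that the squared norms telescope.

\begin{fact}\label{fact:norm}
For every grouping, $\|\Psi(x)\|^2=\|x\|^2/(\gamma^2+\|x\|^2)<1$.
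\end{fact}
\begin{proof}
Since $\|x^{(m)}\|^2=S_m-S_{m-1}$, we have $\|\Psi^{(m)}(x)\|^2=\gamma^2(1/S_{m-1}-1/S_m)$. Sum over $m$.
\end{proof}

\begin{algorithm}[ht]
\caption{One step of DP-SGD with prefix clipping}\label{alg}
\begin{algorithmic}[1]
\State Run the forward pass, and set $S_i\gets\gamma^2$ for $i=1,\dots,B$
\For{group $m=1,\dots,M$}
\State Back-propagate through group $m$ and compute $n_i=\|g_{t,i}^{(m)}\|^2$ for each $i$
\State Set $C_i\gets\gamma/\sqrt{S_i(S_i+n_i)}$, then $S_i\gets S_i+n_i$
\State Form $G^{(m)}=\sum_iC_i\,g_{t,i}^{(m)}$
\State Free the activations and output gradients of group $m$
\EndFor
\State Set $w_{t+1}\gets w_t-(\eta/B)(G+\sigma\zeta_t)$
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg} differs from \cite[Algorithm 1]{source} only in the formula for the scalars $C_i$. The same tensors are created and freed in the same order. Hence, for a given grouping, it adds $O(B)$ numbers to the peak memory and $O(BM)$ scalar operations to each step. With one group per layer, it has essentially the memory profile of layer-wise clipping.

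\section{Convergence of DP-SGD with separable and prefix clipping}
Our conditions on the loss are those of \cite{source}.

\begin{assumption}[Bounded initial gap]\label{as:gap}
$L\ge L_*$ everywhere, and $L(w_0)-L_*\le\Delta$ for some $\Delta>0$.
\end{assumption}
\begin{assumption}[Smoothness]\label{as:smooth}
For some $\cL>0$ and all $w,w'$,
\[
L(w')\le L(w)+\ip{\nabla L(w)}{w'-w}+\tfrac{\cL}{2}\|w'-w\|^2 .
\]
\end{assumption}
For the noise we use one of two conditions, required at every iterate.
\begin{assumption}[Per-group noise]\label{as:group}
For each $m$, the vectors $z^{(m)}$ and $-z^{(m)}$ have the same law, and $\P(\|z^{(m)}\|\le2\xi/\sqrt M)\ge1/2$.
\end{assumption}
\begin{assumption}[Total noise]\label{as:total}
The vectors $z$ and $-z$ have the same law, and $\E\|z\|\le\xi$.
\end{assumption}

The theorem of \cite{source} assumes that each $z^{(m)}$ is symmetric with $\E\|z^{(m)}\|^2\le\xi^2/M$. This implies Assumption~\ref{as:group} by Markov's inequality. The all-layer version of their condition, also used in \cite{auto}, implies Assumption~\ref{as:total}. Our two assumptions are incomparable: the second asks for joint symmetry and a first moment, but lets all the noise sit in one group.

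For a confidence parameter $\ell\ge1$ and a scale $\beta>0$, we write
\begin{equation}\label{eq:notation}
\begin{gathered}
A=\frac{\Delta\cL}{T},\qquad s=\frac\sigma B,\qquad v=\frac{\ell}{B}+s^2(d+\ell),\\
\kappa_\beta=\sqrt{Av}+\min\Big\{\sqrt A,\frac A\beta\Big\},\qquad \kappa_*=s\sqrt{Ad}.
\end{gathered}
\end{equation}
We say that \emph{the privacy noise dominates} if $s^2d\ge1$. In that case $\kappa_*\le\kappa_\beta\le3\kappa_*$ for $\ell=1$ and all $\beta$. Under the usual calibration $s\asymp\sqrt{T\log(1/\delta)}/(n\varepsilon)$ for $n$ samples \cite{abadi}, the quantity $\kappa_*$ does not depend on $T$. At a fixed privacy budget, longer training therefore cannot offset a factor of $M$ in these bounds.

\subsection{The sharp effect of the number of groups under AUTO clipping}
Define
\[
\Gamma=\gamma\sqrt M,\qquad
\cE(u)=\sqrt M\,u+\sqrt{\Gamma u}+\xi\min\big\{1,\sqrt{u/\Gamma}\big\}.
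\]
The function $\cE$ is increasing and concave on $[0,\infty)$, and $\cE(cu)\le c\,\cE(u)$ for $c\ge1$.

\begin{theorem}\label{thm:upper}
Under Assumptions~\ref{as:gap}, \ref{as:smooth} and~\ref{as:group}, run DP-SGD with the AUTO group-wise clipping \eqref{eq:auto} and $\eta=\Delta/(10T\kappa_\Gamma)$. Then
\[
\frac1T\sum_t\|g_t\|\le6\,\cE(20\kappa_\Gamma)
\]
holds in expectation, and also with probability at least $1-3e^{-\ell}$. Moreover, for every $\varrho\in(0,1)$,
\begin{equation}\label{eq:fixed}
\max_t\P\big(\|g_t\|\le6\,\cE(20\kappa_\Gamma/\varrho)\big)\ge1-\varrho .
\end{equation}
\end{theorem}

Statement \eqref{eq:fixed} has the form of \cite[Theorem 1]{source}. For fixed $\varrho$ and $\ell=1$, the terms of order $T^{-1/4}$ are, up to constants,\footnote{The theorem in \cite{source} is stated for $\gamma=0.01$, and its proof treats general $\gamma$. Its leading term is printed with $\varrho^{-1/4}$, but the last display of its proof gives $\varrho^{-1/2}$, as does \eqref{eq:fixed}. Our logarithmic confidence bound concerns the average over $t$, and hence the best iterate.}
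\[
\underbrace{\sqrt M\,\frac{\xi+\Gamma}{\sqrt\Gamma}\,\big(A(1+s^2d)\big)^{1/4}}_{\text{Bu et al.}}
\qquad\text{and}\qquad
\underbrace{\frac{\xi+\Gamma}{\sqrt\Gamma}\,\big(A(1/B+s^2d)\big)^{1/4}}_{\text{Theorem~\ref{thm:upper}}}.
\]
We gain a factor $\sqrt M$, as well as the variance reduction from mini-batching. The next theorem shows that no more can be gained when the privacy noise dominates. Let $\Lambda=\log(8MT)$.

\begin{theorem}\label{thm:lower}
Suppose $s^2d\ge1$ and $\min\{B,d/M\}\ge256\Lambda$. For all $\gamma,\Delta,\cL>0$ and $\xi\ge0$, there are a partition into $M$ groups, a convex loss and initial point satisfying Assumptions~\ref{as:gap} and~\ref{as:smooth}, and a symmetric noise with $\|z^{(m)}\|\le\xi/\sqrt M$ for all $m$, with the following property. For every $\eta>0$, DP-SGD with \eqref{eq:auto} satisfies
\[
\P\Big(\min_t\|g_t\|\ge\min\big\{\tfrac1{60}\cE(\kappa_*),\ \tfrac12\sqrt{\Delta\cL}\big\}\Big)\ge\frac34 .
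\]
\end{theorem}

The cap is unavoidable because $\|g_0\|\le\sqrt{2\Delta\cL}$. In this regime, the worst-case value of $\E\min_t\|g_t\|$ at the best learning rate is thus $\Theta(\min\{\cE(\kappa_*),\sqrt{\Delta\cL}\})$, with universal constants.

The true effect of $M$ is not monotone. At fixed $\gamma$, the coefficient of the $T^{-1/4}$ term is proportional to $\xi\gamma^{-1/2}M^{-1/4}+\gamma^{1/2}M^{1/4}$, which \emph{decreases} until $M=\xi^2/\gamma^2$. With $\gamma=\xi/\sqrt M$, the rate becomes $\sqrt{\xi\kappa_*}+\sqrt M\kappa_*$, and no other $\gamma$ improves its order.

\subsection{Prefix clipping removes the number of groups}
Theorem~\ref{thm:upper} leaves two costs of grouping: the term $\sqrt M\kappa_*$, and the requirement that every group have noise of scale $\xi/\sqrt M$. Prefix clipping has neither.

\begin{theorem}\label{thm:prefix}
Under Assumptions~\ref{as:gap}, \ref{as:smooth} and~\ref{as:total}, take any grouping and any $\gamma>0$ with $\gamma\ge25\xi$. Run DP-SGD with prefix clipping \eqref{eq:prefix} and $\eta=\Delta/(10T\kappa_{\gamma/16})$. Then
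\begin{equation}\label{eq:Q}
\frac1T\sum_t\min\{\|g_t\|,\gamma\}^2\le Q:=80\gamma\sqrt{Av}+1280A
\end{equation}
holds in expectation, and also with probability at least $1-3e^{-\ell}$. Consequently:
\begin{enumerate}
\item[(a)] If $\varrho\in(0,1)$ and $Q<\varrho\gamma^2$, then $\max_t\P(\|g_t\|\le\sqrt{Q/\varrho})\ge1-\varrho$.
\item[(b)] If $\gamma=25\xi+200\sqrt{A(1+v)}$, then with probability at least $1-3e^{-\ell}$, at least half of the iterates satisfy
\[
\|g_t\|\le64\sqrt\xi\,(Av)^{1/4}+186\sqrt{A(1+v)} .
\]
\end{enumerate}
\end{theorem}

Neither the bounds nor the hyperparameters depend on the number, sizes or order of the groups. For constant $\ell$ and dominating privacy noise, (b) gives $O(\sqrt{\xi\kappa_*}+\kappa_*)$. For constant $\ell$ and $\sigma=0$, it gives $O\big((\Delta\cL\xi^2/(BT))^{1/4}+\sqrt{\Delta\cL/T}\big)$, the classical rate of non-private mini-batch SGD \cite{ghadimi}.

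Symmetry serves only to cancel the clipping bias. The independence of $M$ survives without it, and so also holds under the exact hypotheses of \cite{source}.

\begin{proposition}\label{prop:asym}
Under Assumptions~\ref{as:gap} and~\ref{as:smooth}, suppose $\E z=0$ and $\E\|z\|^2\le\xi^2$. For any grouping, prefix clipping with $\gamma\ge25\xi$ and $\eta=\sqrt{2\Delta/(\cL T(1+s^2d))}$ gives
\[
\E\,\frac1T\sum_t\min\{\|g_t\|,\gamma\}^2\le8\gamma\sqrt{2A(1+s^2d)}+\frac{4\xi^4}{\gamma^2}.
\]
\end{proposition}
The resulting floor $\xi^2/\gamma$ on the gradient norm has the order that \cite{koloskova} found to be tight for all-layer clipping at threshold $\gamma$.

\subsection{Separable clipping cannot match prefix clipping}
One might hope to obtain Theorem~\ref{thm:prefix} from better thresholds or a better clipping function. The following theorem rules this out.

\begin{theorem}\label{thm:sep}
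Suppose $s^2d\ge1$, and fix any grouping with $\min\{B,d_1,\dots,d_M\}\ge256\Lambda$. Fix any separable clipping, any $\eta,\Delta,\cL>0$ and any $\xi\ge0$. There are a convex loss and initial point satisfying Assumptions~\ref{as:gap} and~\ref{as:smooth}, and a symmetric noise with $\|z\|\le\xi$, such that
\[
\P\Big(\min_t\|g_t\|\ge\min\Big\{\frac{M^{1/8}\sqrt{\xi\kappa_*}+M^{1/4}\kappa_*}{40},\ \frac{\sqrt{\Delta\cL}}2\Big\}\Big)\ge\frac34 .
\]
\end{theorem}

The proof rests on a conflict in the choice of $\eta$. Some group has threshold at most $1/\sqrt M$, and a gradient concentrated there calls for a large learning rate. But with a large learning rate, the privacy noise keeps the iterates away from the minimizer of a loss that involves most of the parameters.

At $M=1$, Theorem~\ref{thm:sep} says that no all-layer clipping function beats Theorem~\ref{thm:prefix} by more than a constant in the worst case. For large $M$, it separates prefix clipping from every separable style by a factor of order at least $M^{1/8}$, until the trivial cap is reached.

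\section{Discussion}
We have found the worst-case rate of AUTO group-wise clipping, and shown that prefix clipping attains the all-layer rate at essentially the memory cost of layer-wise clipping. At the level of these rates, accuracy need not be traded for memory.

The results have limits. Our lower bounds concern constant learning rates and fixed clipping maps, and their terms in $\xi$ use noise whose direction depends on the iterate. We do not claim that the exponents in Theorem~\ref{thm:sep} are optimal. Prefix clipping needs an upper bound on the noise scale to set $\gamma$, although Theorem~\ref{thm:lower} shows that AUTO clipping also needs a tuned $\gamma$ for its best rate. Finally, we have not optimized constants or run experiments, so the effect on test accuracy remains to be measured.

\appendix
\section{Proofs}
Let $\E_t$ denote expectation given the past at step $t$, and set
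\[
\mu_t=\E_t\Psi(g_{t,1}),\qquad D_t=\ip{g_t}{\mu_t},\qquad \bar D=\frac1T\sum_tD_t .
\]
A centered variable $X$ has \emph{variance proxy} $\nu$ if $\E e^{uX}\le e^{u^2\nu/2}$ for all real $u$. By Hoeffding's lemma, a variable in $[-c,c]$ has variance proxy $c^2$ after centering.

\subsection{Proof of Theorem~\ref{thm:upper}}
We start with a lemma that serves both clipping styles.

\begin{lemma}\label{lem:descent}
Under Assumptions~\ref{as:gap} and~\ref{as:smooth}, suppose $\|\Psi\|\le1$ and $\beta\|\mu_t\|^2\le D_t$ for all $t$. If $\eta=\Delta/(10T\kappa_\beta)$, then $\bar D\le20\kappa_\beta$ in expectation, and also with probability at least $1-3e^{-\ell}$.
\end{lemma}
\begin{proof}
Write $\kappa=\kappa_\beta$ and $\Delta_t=L(w_t)-L_*$. Smoothness with $w'=w_t-g_t/\cL$ gives $\|g_t\|^2\le2\cL\Delta_t$. Define
\[
e_t=\frac1B\sum_i\Psi(g_{t,i})-\mu_t,\qquad X_t=-\ip{g_t}{e_t+s\zeta_t},\qquad W=\sum_t\big(\|e_t\|^2+s^2\|\zeta_t\|^2\big).
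\]
Smoothness along the step \eqref{eq:dpsgd} gives
\[
\Delta_{t+1}\le\Delta_t-\eta D_t+\eta X_t+\cL\eta^2\|\mu_t\|^2+2\cL\eta^2\big(\|e_t\|^2+s^2\|\zeta_t\|^2\big).
\]
We have $\cL\eta=A/(10\kappa)$ and $\cL\eta^2T=\Delta A/(100\kappa^2)$. Either $\kappa\ge\sqrt A$, so that $\cL\eta^2\|\mu_t\|^2\le\Delta/(100T)$, or $\kappa\ge A/\beta$, so that $\cL\eta^2\|\mu_t\|^2\le\eta D_t/10$. Since $D_j\ge0$, in both cases
\begin{equation}\label{eq:tele}
\Delta_t+0.9\,\eta\sum_{j<t}D_j\le1.01\Delta+\eta\sum_{j<t}X_j+2\cL\eta^2W\qquad(0\le t\le T).
\end{equation}
Also $\cL\eta^2Tv\le\Delta/100$, because $\kappa^2\ge Av$.

\emph{Expectation.} By induction, $\Delta_t$ and $X_t$ are integrable. We have $\E X_t=0$ and $\E W\le Tv$. So \eqref{eq:tele} gives $0.9\eta T\,\E\bar D\le1.03\Delta$, and $\E\bar D\le20\kappa$.

\emph{High probability.} Changing one sample changes $\|e_t\|$ by at most $2/B$, and $\E_t\|e_t\|\le B^{-1/2}$. By McDiarmid's inequality, $U=(\sqrt B\|e_t\|-1)_+$ exceeds $u$ with conditional probability at most $e^{-u^2/2}$. Thus $\E_te^{U^2/4}\le2$. Since $B\|e_t\|^2\le2+2U^2$, we obtain $\E_te^{B\|e_t\|^2/8}\le2e^{1/4}<e$. We also have $\E e^{\|\zeta_t\|^2/4}=2^{d/2}$. Chernoff's bound shows that, with probability at least $1-2e^{-\ell}$,
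\[
W\le\frac{8(T+\ell)}B+s^2(2dT+4\ell)\le16Tv,
\qquad\text{so that}\qquad 2\cL\eta^2W\le0.32\Delta .
\]
Next, $X_t'=X_t\mathbf 1\{\Delta_t\le2\Delta\}$ is conditionally centered, with variance proxy $4\cL\Delta(1/B+s^2)\le4\cL\Delta v/\ell$. Apply the maximal inequality to the associated exponential supermartingale. With probability at least $1-e^{-\ell}$, for all $t\le T$,
\[
\eta\sum_{j<t}X_j'\le\eta\sqrt{8T\cL\Delta v}=\frac{\Delta\sqrt{8Av}}{10\kappa}\le0.29\Delta .
\]
Suppose both events hold. If $\Delta_j\le2\Delta$ for all $j<t$, then $X_j=X_j'$ for these $j$, and the right side of \eqref{eq:tele} is at most $1.62\Delta$. In particular $\Delta_t\le2\Delta$. By induction this applies to every $t\le T$, and $t=T$ gives $\bar D\le18\kappa$.
\end{proof}

\begin{lemma}\label{lem:auto}
Under Assumption~\ref{as:group}, the clipping \eqref{eq:auto} satisfies $\Gamma\|\mu_t\|^2\le D_t$ and $\|g_t\|\le6\,\cE(D_t)$.
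\end{lemma}
\begin{proof}
Consider one group, with gradient $g$ and noise $z$, and let $a=\|g\|$. The odd map $\psi(x)=x/(\|x\|+\gamma)$ is continuously differentiable. Its Jacobian $J(x)$ is symmetric, with eigenvalue $\gamma/(\|x\|+\gamma)^2$ along $x$ and $1/(\|x\|+\gamma)$ orthogonally to $x$. We have
\[
\frac{\psi(g+z)+\psi(g-z)}2=\frac{\psi(z+g)-\psi(z-g)}2=H_zg,
\qquad H_z=\frac12\int_{-1}^1J(z+ug)\,du,
\]
and
\begin{equation}\label{eq:H}
\frac{\gamma}{(a+\|z\|+\gamma)^2}\,I\preceq H_z\preceq\frac1\gamma I .
\end{equation}
By symmetry of $z$, $\E\psi(g+z)=Hg$ with $H=\E H_z$. As $0\preceq H\preceq I/\gamma$, we get $\gamma\|Hg\|^2\le\ip g{Hg}$. This group's block of $\mu_t$ is $Hg/\sqrt M$, so summing over groups proves the first claim.

Let $q=2\xi/\sqrt M$. The quantity $\ip g{H_zg}$ is always nonnegative. We bound it on the event $\|z\|\le q$, which has probability at least $1/2$.
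\begin{itemize}
\item If $a<q$, then \eqref{eq:H} gives $\ip g{H_zg}\ge\gamma a^2/(2q+\gamma)^2$.
\item If $a\ge q$, the two numbers $\ip g{g\pm z}$ are nonnegative and sum to $2a^2$, and $\|g\pm z\|\le2a$. Hence $\ip g{H_zg}\ge a^2/(2a+\gamma)$.
\end{itemize}
Let $y^2$ and $x^2$ be the sums of $a^2$ over the groups of the first and second kind, respectively. Then $y\le2\xi$, and $a\le x$ in each group of the second kind. Therefore
\[
D_t\ge\frac{\Gamma y^2}{2(4\xi+\Gamma)^2}+\frac{x^2}{2\sqrt M(2x+\gamma)} .
\]
The second term gives $x^2\le4\sqrt MD_tx+2\Gamma D_t$, hence $x\le4\sqrt MD_t+\sqrt{2\Gamma D_t}$. The first term, together with $y\le2\xi$, gives
\[
y\le\sqrt{2\Gamma D_t}+\min\big\{2\xi,\ 4\xi\sqrt{2D_t/\Gamma}\big\}.
\]
Thus $\|g_t\|\le x+y\le6\,\cE(D_t)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
By Lemma~\ref{lem:auto} and concavity, $\frac1T\sum_t\|g_t\|\le6\,\cE(\bar D)$. Lemma~\ref{lem:descent} with $\beta=\Gamma$ gives the high-probability bound and, by Jensen's inequality, the bound in expectation. Finally, some $t$ has $\E D_t\le20\kappa_\Gamma$. Markov's inequality for $D_t\ge0$ then gives \eqref{eq:fixed}.
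\end{proof}

\subsection{Proof of Theorem~\ref{thm:prefix} and Proposition~\ref{prop:asym}}
The Jacobian of prefix clipping is block triangular, so \eqref{eq:H} is no longer available. We replace it by two estimates that do not depend on the grouping.

\begin{lemma}\label{lem:jac}
For $\gamma=1$, the Jacobian $J$ of \eqref{eq:prefix} satisfies, for all $x,h\in\R^d$,
\[
\|J(x)h\|\le2\|h\|,\qquad \ip h{J(x)h}\ge(1-3\|x\|)\|h\|^2 .
\]
\end{lemma}
\begin{proof}
Let $p=\|x\|$ and $c_m=(S_{m-1}S_m)^{-1/2}$. Then
\begin{equation}\label{eq:c}
1-\frac p2\le\frac1{1+p^2}\le c_m\le1 .
\end{equation}
Put $u_m=\sum_{k\le m}\ip{x^{(k)}}{h^{(k)}}$, with $u_0=0$. The derivative of $S_m$ in direction $h$ is $2u_m$, so
\[
(J(x)h)^{(m)}=c_mh^{(m)}-\theta_m\Psi^{(m)}(x),\qquad \theta_m=\frac{u_{m-1}}{S_{m-1}}+\frac{u_m}{S_m}.
\]
By Cauchy--Schwarz,
\[
\frac{|u_m|}{S_m}\le\frac{\sqrt{S_m-1}}{S_m}\|h\|\le\min\{1/2,p\}\|h\| .
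\]
So $|\theta_m|\le\min\{1,2p\}\|h\|$ for every $m$. By Fact~\ref{fact:norm}, the whole vector with blocks $\theta_m\Psi^{(m)}(x)$ has norm at most $\min\{1,2p\}\|h\|$. Both claims now follow from \eqref{eq:c}.
\end{proof}

\begin{lemma}\label{lem:prefix}
Consider prefix clipping with $\gamma\ge25\xi$. Under Assumption~\ref{as:total},
\[
D_t\ge\frac{\min\{\|g_t\|,\gamma\}^2}{4\gamma}\ge\frac{\gamma}{16}\|\mu_t\|^2 .
\]
If instead $\E z=0$ and $\E\|z\|^2\le\xi^2$, then
\[
D_t\ge\frac{\min\{\|g_t\|,\gamma\}^2}{8\gamma}-\frac{\xi^4}{2\gamma^3}.
\]
\end{lemma}
\begin{proof}
The value $\Psi(x)$ depends only on $x/\gamma$, so we may rescale to $\gamma=1$. Under either hypothesis, $\E\|z\|\le\xi\le1/25$. Drop the index $t$ and let $a=\|g\|$.

\emph{Small gradients, $a\le2/5$.} We use the identity, valid for all $g$,
\begin{equation}\label{eq:mu}
\mu=\E\Psi(z)+\E\int_0^1J(z+ug)\,g\,du .
\end{equation}
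By Lemma~\ref{lem:jac},
\[
D\ge\ip g{\E\Psi(z)}+\Big(1-3\xi-\frac{3a}2\Big)a^2\ge\ip g{\E\Psi(z)}+\frac{a^2}4 .
\]

\emph{Large gradients, $a\ge2/5$.} The function $F(p)=p^2/(1+p^2)$ is $1$-Lipschitz, and \eqref{eq:c} gives $\ip x{\Psi(x)}\ge F(\|x\|)$. For $x=g+z$,
\[
\ip g{\Psi(x)}=\ip x{\Psi(x)}-\ip z{\Psi(x)}\ge F(\|x\|)-\|z\|\ge F(a)-2\|z\| .
\]
The function $F(a)-\frac14\min\{a,1\}^2$ is nondecreasing, and its value at $a=2/5$ is $\frac4{29}-\frac1{25}>\frac2{25}\ge2\xi$. Hence $D\ge\frac14\min\{a,1\}^2$.

If $z$ is symmetric, then $\E\Psi(z)=0$ because $\Psi$ is odd. So $D\ge\frac14\min\{a,1\}^2$ for all $a$. Moreover, \eqref{eq:mu}, Lemma~\ref{lem:jac} and Fact~\ref{fact:norm} give $\|\mu\|\le\min\{2a,1\}\le2\min\{a,1\}$. This proves the first claim.

Under the second hypothesis, \eqref{eq:c} gives $\|\Psi(z)-z\|\le\|z\|^2/2$, so $\|\E\Psi(z)\|\le\xi^2/2$. Then $\ip g{\E\Psi(z)}\ge-a\xi^2/2\ge-a^2/8-\xi^4/2$, and the two cases prove the second claim.
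\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:prefix}]
By Lemma~\ref{lem:prefix}, the left side of \eqref{eq:Q} is at most $4\gamma\bar D$, and Lemma~\ref{lem:descent} applies with $\beta=\gamma/16$. Since $\kappa_{\gamma/16}\le\sqrt{Av}+16A/\gamma$, we obtain \eqref{eq:Q}.

For (a), choose $t$ with $\E\min\{\|g_t\|,\gamma\}^2\le Q$. With probability at least $1-\varrho$, this squared minimum is at most $Q/\varrho<\gamma^2$, and it then equals $\|g_t\|^2$.

For (b), the choice of $\gamma$ gives $2Q\le(160/200+2560/200^2)\gamma^2<\gamma^2$. When \eqref{eq:Q} holds, at least half of the indices have $\min\{\|g_t\|,\gamma\}^2\le2Q$. For these,
\[
\|g_t\|^2\le2Q\le4000\,\xi\sqrt{Av}+34560\,A(1+v).
\]
Taking square roots finishes the proof.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:asym}]
The bracket in \eqref{eq:dpsgd} has second moment at most $1+s^2d$. Smoothness and telescoping give
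\[
\E\bar D\le\frac{\Delta}{\eta T}+\frac{\cL\eta}{2}(1+s^2d)=\sqrt{2A(1+s^2d)} .
\]
Combine this with the second claim of Lemma~\ref{lem:prefix}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}
Both lower bounds use one construction. A \emph{hard group} has parameters $a>0$, $b\ge0$ and $\rho\ge2a/\cL$. Its weights $x\in\R^k$ start at a point of norm $\rho$ and contribute the Huber loss
\[
h_a(x)=\begin{cases}\cL\|x\|^2/2,&\|x\|\le a/\cL,\\ a\|x\|-a^2/(2\cL),&\|x\|\ge a/\cL.\end{cases}
\]
Its noise is $\pm b\,x/\|x\|$, with fair signs that are independent across groups, samples and steps. The remaining groups have no loss and no sampling noise. The total loss is convex and $\cL$-smooth, has minimum $0$, and starts at a value at most the sum of $a\rho$ over hard groups. The total noise is symmetric.

Suppose a hard group is clipped by the map $u\mapsto R\,\phi(\|u\|)u/\|u\|$, where $R>0$, $0\le\phi\le1$ and $\phi(0)=0$. Extend $\phi$ to an odd function on $\R$, and let $\lambda\ge0$ satisfy
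\begin{equation}\label{eq:lambda}
\tfrac12\big[\phi(b+a)-\phi(b-a)\big]\le\lambda .
\end{equation}

\begin{lemma}\label{lem:trap}
Let $s>0$ and $N\ge32\Lambda(1/B+s^2/R^2)$. Suppose that either
\begin{enumerate}
\item[(i)] $N\le s^2k/R^2$ and $\eta R\ge16\lambda a/(\cL N)$, or
\item[(ii)] $\eta R\,(2T\lambda+\sqrt{TN})\le\rho$.
\end{enumerate}
Then, with probability at least $1-1/(4M)$, the gradient of the hard group has norm $a$ at all times $t\le T$.
\end{lemma}
\begin{proof}
Until they enter the ball of radius $a/\cL$, the weights agree with the process $x_t$ driven by the loss $a\|x\|$ and the same randomness. It suffices to show that this process avoids the ball. Almost surely it never equals $0$.

Put $y_t=x_t/(\eta R)$, $r=a/(\cL\eta R)$ and $\tau=s/R$. Then $\|y_0\|\ge2r$, and we must show $\|y_t\|>r$. Each clipped gradient equals $R\,\phi(a\pm b)\,y_t/\|y_t\|$. Splitting the Gaussian vector into its components along and orthogonal to $y_t$ gives
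\begin{equation}\label{eq:radial}
\|y_{t+1}\|^2=(\|y_t\|-U_t)^2+V_t .
\end{equation}
Here $V_t\sim\tau^2\chi^2_{k-1}$, and $U_t$ is an average of $B$ independent values $\phi(a\pm b)$ plus an independent $\mathcal N(0,\tau^2)$ variable. The $U_t$ are i.i.d., have mean at most $\lambda$, and have variance proxy $\nu=1/B+\tau^2$ after centering. By a union bound, except with probability $T^2e^{-N/(8\nu)}\le T^2e^{-4\Lambda}\le1/(8M)$,
\begin{equation}\label{eq:sums}
\sum_{l=j}^{t-1}U_l<(t-j)\lambda+\tfrac12\sqrt{(t-j)N}\qquad\text{for all }0\le j<t\le T.
\end{equation}
Assume this event.

In case (ii), \eqref{eq:radial} gives $\|y_{l+1}\|\ge\|y_l\|-U_l$. Hence $\|y_t\|>\|y_0\|-T\lambda-\frac12\sqrt{TN}\ge\|y_0\|/2\ge r$.

In case (i), we have $\lambda\le N/(16r)$ and $k\ge N/\tau^2\ge32\Lambda$. Chernoff's bound gives
\[
\P(\chi^2_{k-1}\le k/2)\le e^{k/4}2^{-(k-1)/2}\le\sqrt2\,e^{-k/16}.
\]
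So, except with further probability $\sqrt2\,Te^{-2\Lambda}\le1/(8M)$, all $V_l$ with $l<T$ are at least $N/2$. Suppose that $\|y_t\|\le r$ for some $t\le T$, and let $j<t$ be the last earlier time with $\|y_j\|\ge2r$. For $j\le l<t$, both $\|y_{l+1}\|$ and $|\|y_l\|-U_l|$ are below $2r$. Factoring the difference of squares in \eqref{eq:radial} yields
\[
\|y_{l+1}\|\ge\big|\|y_l\|-U_l\big|+\frac{V_l}{4r}\ge\|y_l\|-U_l+\frac N{8r}.
\]
Sum these inequalities and put $n=t-j$:
\[
\sum_{l=j}^{t-1}U_l\ge r+\frac{nN}{8r}\ge n\lambda+r+\frac{nN}{16r}\ge n\lambda+\tfrac12\sqrt{nN}.
\]
This contradicts \eqref{eq:sums}.
\end{proof}

To join the two cases we use the implication
\begin{equation}\label{eq:join}
K\ge2\ \text{ and }\ 192\lambda^2T\le KN
\quad\Longrightarrow\quad
\frac{16\lambda}N\big(2T\lambda+\sqrt{TN}\big)\le K .
\end{equation}
Indeed, with $\theta=\lambda\sqrt{T/N}$, the expression to be bounded is $32\theta^2+16\theta\le96\theta^2+1\le K/2+1$. Taking $K=\rho\cL/a$ shows that one of (i) and (ii) holds for \emph{every} $\eta$, provided that
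\begin{equation}\label{eq:every}
N\le s^2k/R^2\qquad\text{and}\qquad192\lambda^2T\le N\rho\cL/a .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Give each of the groups $2,\dots,M$ exactly $\lfloor d/(2M)\rfloor\ge d/(4M)$ parameters, and give group $1$ the rest, which is at least $d/2$. Here $R=M^{-1/2}$ and $\phi(u)=u/(|u|+\gamma)$. The hypotheses give
\begin{equation}\label{eq:Nok}
32\Lambda(1/B+s^2M)\le s^2d/4,
\end{equation}
so any $N\ge s^2d/4$ is large enough for Lemma~\ref{lem:trap}.

Let $0<\alpha\le\frac12\sqrt{\Delta\cL}$. We give three instances. Each has initial loss at most $\Delta$ and $\rho\cL/a=\Delta\cL/\alpha^2\ge4$. In each, \eqref{eq:every}, Lemma~\ref{lem:trap} and a union bound over hard groups imply that $\|g_t\|=\alpha$ for all $t$, with probability at least $3/4$.
\begin{enumerate}
\item Only group $1$ is hard, with $a=\alpha$, $b=0$ and $\rho=\Delta/\alpha$. Take $\lambda=1$ and $N=Ms^2d/2$. Then \eqref{eq:every} holds if $\alpha^2\le M\kappa_*^2/384$, and so if $\alpha\le\sqrt M\kappa_*/20$.
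\item All groups are hard, with $a=\alpha/\sqrt M$, $b=0$ and $\rho=\Delta/(\alpha\sqrt M)$. Take $N=s^2d/4$. Then \eqref{eq:every} holds if $\lambda\alpha\le\kappa_*/28$. Since $\phi(a)\le a/\gamma$, we may take $\lambda=\alpha/\Gamma$. So $\alpha\le\sqrt{\Gamma\kappa_*}/20$ suffices.
\item Take the second instance with $b=\xi/\sqrt M$ instead. If $\alpha\le\xi/2$, then $a\le b/2$ and
\[
\tfrac12\big[\phi(b+a)-\phi(b-a)\big]=\frac{\gamma a}{(b+\gamma)^2-a^2}\le\frac{4\gamma a}{3b^2}=\frac{4\Gamma\alpha}{3\xi^2}=:\lambda .
\]
So $\lambda\alpha\le\kappa_*/28$ whenever $\alpha\le\frac{\xi}{20}\min\{1,\sqrt{\kappa_*/\Gamma}\}$.
\end{enumerate}
The largest of the three terms of $\cE(\kappa_*)$ is at least $\cE(\kappa_*)/3$. Hence one instance allows $\alpha=\min\{\cE(\kappa_*)/60,\frac12\sqrt{\Delta\cL}\}$. None of the instances depends on $\eta$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:sep}}
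\begin{proof}
We first show that every bounded clipping function responds weakly to some noise level. Let $\phi$ be odd with $|\phi|\le1$, let $a>0$ and $\bar b\ge0$, and put $n=\lfloor\bar b/(2a)\rfloor$. Then
\[
\sum_{j=0}^n\tfrac12\big[\phi(2ja+a)-\phi(2ja-a)\big]=\tfrac12\big[\phi((2n+1)a)+\phi(a)\big]\le1 .
\]
So some $b\in[0,\bar b]$ satisfies
\begin{equation}\label{eq:weak}
\tfrac12\big[\phi(b+a)-\phi(b-a)\big]\le\frac1{n+1}\le\min\{1,2a/\bar b\},
\end{equation}
where a positive number divided by zero is $+\infty$. Note also that the clipping of group $m$ can be written with any threshold $R\ge R_m$, by taking $\phi=R_m\phi_m/R$.

Let $\alpha$ be the lower bound in the theorem. Set $N=s^2d/2$ and $\lambda=\min\{1,3\alpha/\xi\}$. Since $\alpha\le\frac1{20}\max\{M^{1/8}\sqrt{\xi\kappa_*},M^{1/4}\kappa_*\}$, we have
\begin{equation}\label{eq:la}
\lambda\alpha=\min\{\alpha,3\alpha^2/\xi\}\le M^{1/4}\kappa_*/20 .
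\end{equation}

\emph{Case 1: $\eta\ge16\lambda\alpha/(\cL N)$.} Let $q_m=d_m/d$ and $\mathcal I=\{m:R_m^2\le2q_m\}$. Since $\sum_mR_m^2=1$, we have $\sum_{m\in\mathcal I}q_m\ge1/2$. Make each group $m\in\mathcal I$ hard, with
\[
R=\sqrt{2q_m},\qquad a=\alpha R,\qquad \rho=2a/\cL,
\]
and with $b$ chosen by \eqref{eq:weak} for $\bar b=\xi\sqrt{q_m}$. Then \eqref{eq:lambda} holds and $\|z\|\le\xi$. The initial loss is at most $4\alpha^2/\cL\le\Delta$.

In each of these groups, $s^2d_m/R^2=N$. Since $N\ge1/2$, we also have $32\Lambda(1/B+s^2/R^2)\le1/8+N/8\le N$. So Lemma~\ref{lem:trap}(i) applies. By a union bound, with probability at least $3/4$, we have $\|g_t\|^2=2\alpha^2\sum_{m\in\mathcal I}q_m\ge\alpha^2$ for all $t$.

\emph{Case 2: $\eta<16\lambda\alpha/(\cL N)$.} Choose a group with $R_m\le M^{-1/2}$. Make only this group hard, with
\[
R=M^{-1/2},\qquad a=\alpha,\qquad \rho=\Delta/\alpha,
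\]
and with $b$ chosen by \eqref{eq:weak} for $\bar b=\xi$. Then \eqref{eq:lambda} holds, $\|z\|\le\xi$, $\rho\ge2a/\cL$, and the initial loss is at most $\Delta$. Since $d\ge256M\Lambda$, inequality \eqref{eq:Nok} shows that $N$ is large enough for Lemma~\ref{lem:trap}.

Let $K=\sqrt M\Delta\cL/\alpha^2\ge4$. By \eqref{eq:la}, $(\lambda\alpha)^2\le\sqrt M\kappa_*^2/384$, which is the inequality $192\lambda^2T\le KN$. Now \eqref{eq:join} gives
\[
\eta R\,(2T\lambda+\sqrt{TN})\le\frac{\alpha}{\sqrt M\cL}\,K=\rho .
\]
By Lemma~\ref{lem:trap}(ii), $\|g_t\|=\alpha$ for all $t$ with probability at least $3/4$.
\end{proof}

\end{document}
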